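# CONVERGENCE OF AN ADAPTIVE ROBBINS–MONRO PROCESS WITHOUT TRUNCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the simulations in his paper on averaging, Ruppert (1988) divided the Robbins–Monro step by the slope $\hat\beta_n$ of the least-squares line through the data. The recursion $X_{n+1}=X_n-Dn^{-\alpha}Y_n/\hat\beta_n$ does not depend on the units of $X$ or $Y$, but its denominator can be nearly zero or have the wrong sign. Ruppert truncated it, as is usual in adaptive stochastic approximation, and truncation brings the units back.

This paper shows that no truncation is needed when $1/2<\alpha<1$ and the errors are sub-Gaussian with bounded densities. For every bounded monotone regression function with a smooth simple root, the untruncated process converges to the root with probability 1, from any two distinct starting points. One need not know whether the function increases or decreases, and it may be exactly flat where the process starts. The same holds for functions of regular polynomial growth of any order. The mean of the design points and the root of the fitted line are both asymptotically efficient, and a confidence interval can be computed from the design points alone.

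## 1. INTRODUCTION.

An experiment at level $X_n$ yields $Y_n=M(X_n)+\epsilon_n$, and the root $\theta$ of $M$ is wanted. The procedure of Robbins and Monro (1951) is

$$X_{n+1}=X_n-Dn^{-\alpha}Y_n. \tag{1}$$

For $1/2<\alpha<1$, Ruppert (1988) proved that both the mean of the $X_i$ and the root of the least-squares line attain the efficient asymptotic variance $\sigma^2/\dot M(\theta)^2$. For the mean, see also Polyak and Juditsky (1992).

In (1), the meaning of $D$ depends on the units of measurement. Ruppert's Monte Carlo study was therefore built on

$$X_{n+1}=X_n-Dn^{-\alpha}Y_n/\hat\beta_n, \tag{2}$$

where $\hat\beta_n$ is the least-squares slope of $Y_1,\dots,Y_n$ on $X_1,\dots,X_n$. He found (2) highly variable, so he bounded $\hat\beta_n$ below by $.01$ and the step length above by $1$. He remarked that only these two constants keep the algorithm from being scale equivariant. We ask whether (2) converges as it stands.

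Existing theory relies on safeguards. Anbar (1978) and Lai and Robbins (1981) use (2) with $\alpha=D=1$ and a slope truncated to a positive interval, whose endpoints may vary with $n$ in the latter paper. Ruppert (1985) dispenses with a known sign by estimating derivatives from additional observations. Chen, Guo and Gao (1988) allow rapid growth of $M$ by truncating the iterates. The efficient procedure of Yu, Banerjee and Ritov (2026) starts from a known interval containing $\theta$ and a known direction of crossing.

The closest result appears to be that of Liu (2026), who proves stability and consistency of the unmodified least-squares self-tuning regulator with unknown input gain. There the fitted linear model is true. In (2) it is false, and on a flat part of $M$ the slope can be pure noise, however widely the design is spread. We know of no earlier global convergence theorem for (2) with nonlinear $M$.

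We prove that (2) converges and is efficient. Bounded $M$ is the hard case. While the slope is dominated by noise, the steps scale with the spread of the design, so the process can search over rapidly growing distances. The main work is to show that this growth stops. It then turns out that a process which has stopped growing must have found the root.

Section 2 lists the assumptions, section 3 states the results, and section 4 gives examples. The proofs are in section 5, and section 6 describes what remains open.

## 2. NOTATION, DEFINITIONS, AND ASSUMPTIONS.

Statements about random variables, including $O$, $o$ and $\sim$ statements, hold almost surely. A filtration $\{\mathcal F_n\}$ is given, and $E_n$ is expectation given $\mathcal F_n$. A sequence $a_n$ is *predictable* if $a_n$ is $\mathcal F_{n-1}$ measurable. A time $s$ is predictable if $\{s=n\}\in\mathcal F_{n-1}$. Equation (1) of item 5.2 is cited elsewhere as (5.2.1).

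**DEFINITIONS 2.1:** Bars denote means of the first $n$ terms. For $D>0$ and $1/2<\alpha<1$, put $\gamma_n=Dn^{-\alpha}$, $\Gamma_n=\sum_{i\le n}\gamma_i$, and

$$S_n=\sum_{i\le n}(X_i-\bar X_n)^2,\qquad C_n=\sum_{i\le n}(X_i-\bar X_n)Y_i,$$

$$\hat\beta_n=C_n/S_n,\qquad \hat\theta_n=\bar X_n-\bar Y_n/\hat\beta_n .$$

**ASSUMPTION 2.2:** $X_1\ne X_2$ are constants, $\epsilon_n$ is $\mathcal F_n$ measurable, $Y_n=M(X_n)+\epsilon_n$, and

$$X_{n+1}=X_n-\gamma_nY_n/\hat\beta_n,\qquad n\ge2 .$$

**ASSUMPTION 2.3:** For a constant $v$ and all real $\lambda$, $E_{n-1}e^{\lambda\epsilon_n}\le e^{v\lambda^2/2}$. Given $\mathcal F_{n-1}$, $\epsilon_n$ has a density bounded by a fixed constant. On the event $\{X_n\to\theta\}$, $E_{n-1}\epsilon_n^2$ converges to a constant $\sigma^2>0$.

**ASSUMPTION 2.4:** $M$ is nondecreasing or nonincreasing on $\mathbb R$, and $M(\theta)=0$. It is twice continuously differentiable near $\theta$, with $\beta=\dot M(\theta)\neq0$. One of the following holds.

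(A) $M$ is bounded.

(B) $M$ is continuously differentiable and, for some $p>0$, $|\dot M(x)|/(1+|x|)^{p-1}$ is bounded away from $0$ and $\infty$.

**REMARKS 2.5:** Assumption 2.3 implies $E_{n-1}\epsilon_n=0$, and it lets the error distribution depend on $X_n$. Under (A), $M$ may have jumps and flat pieces away from $\theta$. The procedure uses none of the constants in 2.3 and 2.4.

## 3. MAIN RESULTS.

**THEOREM 3.1:** Assume 2.2, 2.3, and 2.4. Then $\hat\beta_n\ne0$ for all $n\ge2$,

$$X_n\to\theta,\qquad\text{and}\qquad \hat\beta_n\to\beta. \tag{1}$$

Moreover, $X_n-\theta=O(n^{-\alpha/2}(\log n)^K)$ for some constant $K$.

**THEOREM 3.2:** Assume 2.2, 2.3, and 2.4. Then

$$\bar X_n-\theta=-\bar\epsilon_n/\beta+o(n^{-1/2}),\qquad \hat\theta_n-\theta=-\bar\epsilon_n/\beta+o(n^{-1/2}), \tag{1}$$

$$S_n\sim\sum_{i\le n}(X_i-\theta)^2\sim\sigma^2\Gamma_n/(2\beta^2), \tag{2}$$

and

$$\hat\beta_n-\beta=S_n^{-1}\sum_{i\le n}(X_i-\theta)\epsilon_i+o(\Gamma_n^{-1/2}). \tag{3}$$

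**COROLLARY 3.3:** Assume 2.2, 2.3, and 2.4. Then $n^{1/2}(\bar X_n-\theta)$ and $n^{1/2}(\hat\theta_n-\theta)$ converge in distribution to $N(0,\sigma^2/\beta^2)$,

$$\Gamma_n^{1/2}(\hat\beta_n/\beta-1)\xrightarrow{\mathcal D}N(0,2), \tag{1}$$

and

$$\{n\Gamma_n/(2S_n)\}^{1/2}(\bar X_n-\theta)\xrightarrow{\mathcal D}N(0,1). \tag{2}$$

**DISCUSSION 3.4:** Theorem 3.2 parallels Theorem 3.3 and Lemma 5.6 of Ruppert (1988) for the process (1.1). In that setting convergence follows from standard results. Here it is the main difficulty.

The procedure is exactly equivariant under $x\mapsto ax+b$ and $Y\mapsto cY$, for nonzero $a$ and $c$ of either sign. Thus $D$ is a pure number, and by (3.3.1) it fixes the limiting relative precision of the slope for every $M$ and $\sigma$. The interval $\bar X_n\pm z\{2S_n/(n\Gamma_n)\}^{1/2}$ from (3.3.2) involves only the design points.

## 4. EXAMPLES.

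**4.1 The logistic function.** Ruppert's simulation model, a centered logistic curve with normal errors, satisfies (A). The variability he reported has a simple source. Since

$$X_3=X_2-\gamma_2(X_2-X_1)Y_2/(Y_2-Y_1),$$

already $E|X_3|=\infty$. By Theorem 3.2, such excursions do not affect the limiting distribution.

**4.2 A saturated response.** Let $M$ satisfy 2.4 and be constant on each side of a bounded interval. Start the process far from that interval. The early responses do not reveal on which side the root lies, and without noise the first step would be undefined. With noise, the process finds the root with probability 1.

**4.3 A cubic.** The function $M(x)=x+x^3$ satisfies (B) with $p=3$. With normal errors, the ordinary process (1.1) diverges with positive probability. Indeed, if $\gamma_nX_n^2\ge10$ and $|X_n|\ge n\ge|\epsilon_n|$, then $|X_{n+1}|\ge9|X_n|$, and this repeats as long as $|\epsilon_n|\le n$. The process (1.2) converges.

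## 5. PROOFS AND TECHNICAL COMPLEMENTS.

**5.1 Conventions and identities.** Assumptions 2.2–2.4 are in force. By equivariance, take $\theta=0$ and $M$ nondecreasing. The positive constants $c$ and $K$, and the factor $\ell=K(\log n)^K$, may change from line to line. They are nonrandom through Lemma 5.7. Put

$$w_n=1-1/n,\quad d_n=X_n-\bar X_{n-1},\quad g_n=\gamma_nS_n/C_n,$$

$$U_n=\sum_{i\le n}X_i^2,\quad Z_n=\sum_{i\le n}X_i\epsilon_i,\quad L_n=\max(1,|X_1|,\dots,|X_n|).$$

Since $S_n\ge S_2>0$ and $|X_i-X_1|^2\le2S_n$, we have $L_n\le KS_n^{1/2}$.

Write $C_n=G_n+N_n$, where $G_n$ and $N_n$ are obtained from $C_n$ by replacing $Y_i$ with $M(X_i)$ and $\epsilon_i$, respectively. The usual updating formulas are

$$S_n=S_{n-1}+w_nd_n^2,\qquad C_n=C_{n-1}+w_nd_n(Y_n-\bar Y_{n-1}), \tag{1}$$

and likewise for $G_n$ and $N_n$. If $d_n\ne0$, then $C_n$ has a conditional density. Otherwise $C_n=C_{n-1}$. Hence $C_n\neq0$ for all $n\ge2$. This way of excluding division by zero is familiar from Meyn and Caines (1985). Also,

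$$nS_n=\sum_{i<j\le n}(X_j-X_i)^2,\qquad nG_n=\sum_{i<j\le n}(X_j-X_i)\{M(X_j)-M(X_i)\}. \tag{2}$$

In particular, $nG_n$ is nonnegative and nondecreasing.

The sequences $S_n$, $U_n$, $G_n$, $\tilde C_n=C_n-w_nd_n\epsilon_n$ and $\tilde g_n=\gamma_nS_n/\tilde C_n$ are predictable. We set $\tilde g_n=0$ if $\tilde C_n=0$.

For $n\ge3$, let $F_n=\bar Y_{n-1}+\hat\beta_{n-1}d_n$ be the forecast of $Y_n$. Let $H_n=1-(n-1)S_{n-1}/(nS_n)$, the leverage of the $n$th point in the $n$th fit. By (1),

$$\hat\beta_n-\hat\beta_{n-1}=w_nd_n(Y_n-F_n)/S_n, \tag{3}$$

and the $n$th fitted line has height $(1-H_n)F_n+H_nY_n$ at $X_n$. Moving along this line to $X_{n+1}$ gives

$$F_{n+1}=(1-H_n)F_n+H_nY_n-\gamma_nY_n. \tag{4}$$

The slope has cancelled from (4).

**Lemma 5.2:** For each $n$ let $\{a_l\}$ be a predictable sequence, which may depend on $n$. The following hold for all large $n$, all intervals $I\subset[1,2n]$, and all $2\le j\le2n$.

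(a) For every positive $B\ge\sum_Ia_l^2$,

$$\Big|\sum_Ia_l\epsilon_l\Big|\le B^{1/2}\log(n+|\log B|). \tag{1}$$

(b) $|\epsilon_j|\le\log n$, $\ |\bar\epsilon_j|\le2j^{-1/2}\log n$, and $|N_j|\le S_j^{1/2}\log^2(n+|\log S_j|)$.

(c) $|Y_n|\ge n^{-2}$ and $|C_n|\ge n^{-2}|d_n|$. If $I$ has length at least $\log^2n$, then $|Y_l|\ge c$ for at least half of its indices.

(d) If $I\subset[2,2n]$, $|d_l|\log n\le|C_l|/2$ on $I$, $B\ge\sum_Ia_l^2g_l^2$, and $|\log B|\le n^3$, then

$$\Big|\sum_Ia_lg_l\epsilon_l\Big|\le\ell B^{1/2}\Big\{1+\Big(\sum_Id_l^2/C_l^2\Big)^{1/2}\Big\}. \tag{2}$$

**Proof:** Fix an integer $k$ and the left end of $I$. By the exponential supermartingale inequality, the probability that some such $I$ has $\sum_Ia_l^2\le e^k$ and $|\sum_Ia_l\epsilon_l|>\frac14e^{k/2}\log(n+|k|)$ is at most $2\exp\{-c\log^2(n+|k|)\}$. This is summable over $n$, $k$ and the left end. Taking $k=\lceil\log B\rceil$ gives (a).

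The first two bounds in (b) are special cases of (a). For the third, write $N_j=\sum w_id_i\epsilon_i-\sum w_id_i\bar\epsilon_{i-1}$. Apply (a) to the first sum and Cauchy–Schwarz to the second.

Part (c) follows from the density bound and the Borel–Cantelli lemma, with Azuma's inequality for the last assertion.

In (d), $|\tilde g_l-g_l|\le2|g_ld_l\epsilon_l/C_l|\le|g_l|$. Apply (a) to $a_l\tilde g_l$ and Cauchy–Schwarz to the remainder. □

**Lemma 5.3:** There is $c_1>0$ with the following property. Let $s$ be a predictable time, and let $R=\sum_{l\ge s}a_l\epsilon_l$ be a finite sum with predictable coefficients satisfying $\sum a_l^2\le3$. Then

$$P\Big(R\ge c_1\ \text{ or }\ \sum a_l^2<1/4\ \Big|\ \mathcal F_{s-1}\Big)\ge c_1 .$$

**Proof:** Condition on $\mathcal F_{s-1}$. We may suppose that $\sum a_l^2\ge1/4$ with probability at least $1/2$. The density bound gives $E_{l-1}\epsilon_l^2\ge c$, so $ER=0$, $ER^2\ge c$ and $ER^4\le K$. By Hölder's inequality, $ER^+=E|R|/2\ge c$. Now apply the Paley–Zygmund inequality to $R^+$. □

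**Lemma 5.4:** Under (A), $U_{n+1}\le n^{13}U_n$ for all large $n$.

**Proof:** Put $t_n=|C_n|/S_n^{1/2}$ and $z=|d_n|/S_{n-1}^{1/2}$. By (5.1.1) and Lemma 5.2, $|C_{n-1}|+|d_n|\le n^3|C_n|$. Therefore

$$t_n\ge n^{-3}(t_{n-1}+z)/(1+z).$$

Since $d_n=X_{n-1}-\bar X_{n-1}-g_{n-1}Y_{n-1}$ and $\gamma_{n-1}|Y_{n-1}|\ge n^{-3}$, we have $z\ge n^{-3}/t_{n-1}-1$. So either $z\ge1$ or $t_{n-1}\ge n^{-3}/2$. In both cases $t_n\ge n^{-6}/4$, whence $|X_{n+1}|\le n^6U_n^{1/2}$. □

The next lemma is the main step.

**Lemma 5.5:** Under (A), $\log U_n=O(n^\eta)$ for every $\eta>0$.

**Proof:** Fix $\eta>0$ with $\rho=100\eta<\alpha-1/2$. Let $n$ be large, $\gamma=\gamma_n$, and $n'=n+\lfloor n^{1-\rho}\rfloor$.

Let $T$ be the first $j\ge n$ such that $j=n'$, or (5.2.1) fails for $a_l=\tilde g_l$ and some $I\subset[n,j)$, or one of the following fails for some $i\in[n,j)$:

$$|\epsilon_i|\le\log n,\qquad|\bar\epsilon_i|\le2n^{-1/2}\log n,\qquad|Z_i|+|N_i|\le U_i^{1/2}\log^3n,$$

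$$|C_i|\ge i^{-2}|d_i|,\qquad U_{i+1}\le\min(n^{14}U_i,\,e^{n^2}).$$

The time $T$ is predictable. By Lemmas 5.2 and 5.4, for all large $n$ there is no failure and $T=n'$.

Let $s_0$ be the first $j\ge n$ with $U_j\ge n^{10}(1+U_n)$ or $j=T$. For $s_0\le j<T$,

$$\sum_{i\le j}|X_i|\le(nU_n)^{1/2}+(n^{1-\rho}U_j)^{1/2}\le2(n^{1-\rho}U_j)^{1/2}.$$

Consequently

$$|\bar X_{j-1}|\le2(U_j/n)^{1/2},\qquad S_j\ge U_j/2,\qquad|N_j-Z_j|\le\ell n^{-\rho/2}U_j^{1/2}, \tag{1}$$

the last provided $j+1<T$. We shall prove that, for each predictable $s$, on $\{s_0\le s<T\}$,

$$P(U_j\le n^{17}U_s\text{ for all }j<T\mid\mathcal F_{s-1})\ge n^{-21\eta}. \tag{2}$$

Call $j$ *high* if $X_j^2>\gamma^{2/3}n^{2\eta}U_j$. Call $j$ *ready* if it is not high and $Z_{j-1}\ge c_0U_j^{1/2}$, where $c_0=c_1/4$. In each step below, $s$ is predictable, $s_0\le s<T$, and probabilities are conditional on $\mathcal F_{s-1}$.

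*Step 1: from any time to a high or ready time.* Let $\tau$ be the first $j\ge s$ that is high, equals $T$, or has $U_j>nU_s$. Apply Lemma 5.3 to $a_j=X_j/(nU_s)^{1/2}$, $s\le j<\tau$.

If $\tau<T$ is not high, then $nU_s<U_\tau\le\frac43U_{\tau-1}\le\frac43nU_s$. In that case $\sum a_j^2\ge1/4$, and $R\ge c_1$ makes $\tau$ ready, because $|Z_{s-1}|\le\ell U_s^{1/2}$. So with probability at least $c_1$, the time $\tau$ is high, ready, or equal to $T$. Also $U_j\le n^{15}U_s$ for $j\le\tau$, $j<T$.

*Step 2: from a high time to a ready time.* Let $s$ be high. Put $x=|X_s|$ and $k=\lceil\gamma^{-2/3}n^{-\eta}\rceil$, so that $U_s\le n^{-\eta}kx^2$ and $k\le n^{2/3}$. Let $\tau$ be the first $j\ge s$ with $j=s+k$, $j=T$, or $|X_j-X_s|>x/2$. For $s\le j<\tau$ we have $U_j\le3kx^2$ and, by (1), $x/4\le w_j|d_j|\le2x$. We claim that

$$P(\tau<T,\ |X_\tau-X_s|>x/2)\le\ell n^{-\eta/2}. \tag{3}$$

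Thus the design point hardly moves, although the slope may pass through zero many times.

Put $W_j=C_j/x$ and $\tilde W_j=\tilde C_j/x$. On $\{\tau<T\}$,

$$|X_\tau-X_s|\le\ell\gamma kx\sum_{s\le j<\tau}|W_j|^{-1}.$$

As $\gamma k^{3/2}\le Kn^{-3\eta/2}$, the event in (3) requires this sum to exceed $n^\eta k^{1/2}$.

Let $\tau'$ be the first $j\ge s$ with $j=\tau$ or $G_j>n^{\eta/2}k^{1/2}x$. If $\tau'\le j<\tau<T$, then $G_j\ge G_{\tau'}/2$ and $|N_j|\le\ell k^{1/2}x$, so $W_j\ge k^{1/2}$. These indices contribute at most $k^{1/2}$ to the sum.

For $s\le j<\tau'$, the monotonicity of $jG_j$ gives

$$\tilde W_j-W_{j-1}=\frac{G_j-G_{j-1}-w_jd_j\bar\epsilon_{j-1}}{x}\ge-\frac{G_j}{nx}-\ell n^{-1/2}\ge-k^{-1/2}.$$

Let $\phi$ be continuously differentiable, vanish on $(-\infty,-2n]$, and have $\phi''(y)=(1+|y|)^{-1}1\{|y|\le2n\}$. Then $0\le\phi'\le\ell$, and for $|y|\le n$,

$$\phi(y+h)-\phi(y)-h\phi'(y)\ge c\min(h^2,1)/(1+|y|).$$

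Given $\mathcal F_{j-1}$, the variable $W_j-\tilde W_j$ has mean zero and a bounded density. Therefore

$$E_{j-1}\phi(W_j)-\phi(W_{j-1})\ge c\{(1+|\tilde W_j|)^{-1}-n^{-1}\}-\ell k^{-1/2}.$$

Since $G_{s-1}\ge0$,

$$W_{\tau'-1}-W_{s-1}\le n^{\eta/2}k^{1/2}+x^{-1}\sum_{s\le j<\tau'}w_jd_j(\epsilon_j-\bar\epsilon_{j-1}).$$

The last term has expected absolute value at most $Kk^{1/2}$. Summing the preceding inequality for $\phi$ thus yields

$$E\sum_{s\le j<\tau'}(1+|\tilde W_j|)^{-1}\le\ell n^{\eta/2}k^{1/2}. \tag{4}$$

For $s\le j<\tau<T$, the event $A_j=\{|W_j|\ge n^{-3},\ |W_j-\tilde W_j|\le2\log n\}$ occurs. On $\{s\le j<\tau\}$,

$$E_{j-1}(|W_j|^{-1}1_{A_j})\le\ell/(1+|\tilde W_j|).$$

This is immediate if $|\tilde W_j|\ge4\log n$, and follows from the density bound otherwise. Now (4) and Markov's inequality prove (3).

Apply Lemma 5.3 to $a_j=X_j/(xk^{1/2})$, $s\le j<\tau$. By (3), with probability at least $c_1/2$, either $\tau=T$ or

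$$\tau=s+k,\qquad|X_\tau|\le3x/2,\qquad Z_{\tau-1}-Z_{s-1}\ge c_1xk^{1/2}.$$

In the second case $kx^2/4\le U_\tau\le3kx^2$ and $|Z_{s-1}|\le\ell n^{-\eta/2}xk^{1/2}$, so $\tau$ is ready. In either case $U_j\le nU_s$ for $j\le\tau$, $j<T$.

*Step 3: from a ready time, growth may stop.* Let $s$ be ready and $u=U_s^{1/2}$. Let $\tau$ be the first $j>s$ with $j=T$, $U_j>n^{20\eta}u^2$, or $Z_{j-1}<c_0u/2$. The variable $Z_{\tau-1}-Z_{s-1}$ has mean zero and variance at most $Kn^{20\eta}u^2$. By Cantelli's inequality, $Z_{\tau-1}\ge c_0u/2$ with probability at least $cn^{-20\eta}$.

Work on this event. By (1) and $G_j\ge0$,

$$C_j\ge c_0u/4\quad\text{if } s\le j<T-1\text{ and }U_j\le n^{20\eta}u^2. \tag{5}$$

We show by induction that, for $s\le j<T$,

$$|X_j|\le n^{-1/7}U_j^{1/2},\qquad U_j\le nu^2,\qquad C_j\ge n^{-11\eta}U_j^{1/2}, \tag{6}$$

the last provided $j+1<T$. This is true for $j=s$. Suppose it holds at all $l\in[s,j)$. For these $l$,

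$$0<g_l\le\bar g:=\gamma n^{11\eta}U_j^{1/2}\qquad\text{and}\qquad|d_l|\log n\le C_l/2.$$

Note that $\bar g\ge1$. Since $\sum_{s\le l<j}w_ld_l^2/S_l\le1+\log(2n)$, we also have $\sum_{s\le l<j}d_l^2/C_l^2\le\ell n^{22\eta}$. Let $\mu=\min\{M(1),-M(-1)\}>0$. For $I\subset[s,j)$, (5.2.2) gives

$$\Big|\sum_Ig_l\epsilon_l\Big|\le n^{12\eta}\Big(1+\bar g\sum_Ig_l\Big)^{1/2}\le\frac\mu2\sum_Ig_l+Kn^{24\eta}\bar g.$$

If $X_j>1$, apply this to $I=[i,j)$, where $i\ge s$ is least such that $X_i,\dots,X_j>1$. On $I$ we have $M(X_l)\ge\mu$, and either $i=s$ or $X_i\le1+\ell\bar g$. The case $X_j<-1$ is symmetric. Hence in all cases

$$|X_j|\le\Big(|X_s|-\frac\mu2\sum_{s\le l<j}g_l\Big)^++\gamma n^{36\eta}U_j^{1/2}. \tag{7}$$

This proves the first part of (6).

Inequality (7) holds at every index in $(s,j]$. Let $\nu$ count those at which its first term is positive. Square and sum, using $n^{1+72\eta}\gamma^2\to0$, to obtain

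$$U_j\le2u^2+4\nu X_s^2\le nu^2.$$

This is the second part of (6).

For $s\le l<j$ we have $C_l\le C^*:=2G_j+\ell U_j^{1/2}$, so $g_l\ge\gamma u^2/(4C^*)$. Thus $\nu\le K|X_s|C^*/(\gamma u^2)$. Because $s$ is not high, $|X_s|^3\le\gamma n^{3\eta}u^3$, and so

$$U_j\le2u^2+Kn^{3\eta}u\,(G_j+\ell U_j^{1/2}).$$

If $U_j>n^{20\eta}u^2$, this forces $G_j\ge n^{6\eta}U_j^{1/2}$, which gives the third part of (6). Otherwise (5) gives it. The induction is complete.

*Conclusion.* Performing the three steps in succession, and omitting Step 2 when it is not needed, proves (2).

Let $s_{m+1}$ be the first $j\ge s_m$ with $U_j>n^{17}U_{s_m}$ or $j=T$. By (2), $P(s_m<T)\le(1-n^{-21\eta})^m$. For $m=\lceil n^{22\eta}\rceil$ this is summable in $n$. With Lemma 5.4, it follows that for all large $n$,

$$\log(1+U_{n'})\le\log(1+U_n)+n^{23\eta}.$$

Since $O(n^\rho)$ such windows cover $[n,2n]$, we get $\log U_n=O(n^{123\eta})$. Finally, $\eta$ was arbitrarily small. □

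**Lemma 5.6:** Assume (A), and choose $\delta>0$ so that $\beta/2\le\dot M\le2\beta$ on $[-3\delta,3\delta]$. For all large $n$,

$$cS_n/L_n\le G_n\le KS_n,\qquad|\bar X_n|\le\delta+K(S_n/n)^{1/2}. \tag{1}$$

**Proof:** Fix a small $\eta>0$. The determinant bound for leverages (compare Lai and Wei (1982)) and Lemma 5.5 give

$$\sum_{3\le j\le n}H_j\le\log\{nS_n/(2S_2)\}=o(n^\eta).$$

Let $k=\lfloor n^{(1+2\alpha)/3}\rfloor$. Among the $k$ indices preceding $n$, some $j$ has $H_j\le n^\eta/k$. The last row of the $j$th hat matrix has squared length $H_j$, so the fitted value at $X_j$ is at most $\ell(n^{1+\eta}/k)^{1/2}$ in absolute value. By (5.1.4), $|F_{i+1}|\le\max(|F_i|,|Y_i|)+\gamma_i|Y_i|$. Therefore

$$|F_n|\le\ell\{(n^{1+\eta}/k)^{1/2}+k\gamma_n\}=O(n^{(1-\alpha)/3+\eta}).$$

Summing (5.1.4),

$$\sum_{j=3}^n\gamma_jY_j=F_3-F_{n+1}+\sum_{j=3}^nH_j(Y_j-F_j)=o(n^{1-\alpha}).$$

Summation by parts gives $\bar Y_n\to0$, and hence $n^{-1}\sum_{i\le n}M(X_i)\to0$.

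As $M$ is bounded and monotone, at least $cn$ of the design points are $\le\delta$, and at least $cn$ are $\ge-\delta$. Let $\xi$ be the point of $[-\delta,\delta]$ nearest to a median of the design. Each closed half-line ending at $\xi$ then contains at least $cn$ points. Keeping only pairs on opposite sides of $\xi$ in (5.1.2) gives

$$G_n\ge c\sum_{i\le n}(X_i-\xi)\{M(X_i)-M(\xi)\}\ge cL_n^{-1}\sum_{i\le n}(X_i-\xi)^2\ge cS_n/L_n.$$

Also $S_n\ge cn(\bar X_n-\xi)^2$. This bounds $\bar X_n$ and shows that $\sum(X_i-\xi)^2\le KS_n$. Since $|M(x)-M(\xi)|\le K|x-\xi|$, Cauchy–Schwarz gives $G_n\le KS_n$. □

**Lemma 5.7:** Under (A) or (B), there is $\eta_0>0$ such that $S_n\ge n^{\eta_0}$ for all large $n$.

**Proof:** Let $\eta>0$ be small, and suppose that $S_{2n}\le n^\eta$ for a large $n$. Write $y\lesssim z$ for $y\le n^{K\eta}z$, with $K$ independent of $\eta$. Put

$$\gamma=\gamma_n,\quad r=n^{-1/2},\quad x_j=X_j-\bar X_n,\quad m=M(\bar X_n).$$

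Then $\sum_{j\le2n}x_j^2\le3n^\eta$, and $|M(X_j)-m|\lesssim|x_j|$ for $j\le2n$. Under (A) the latter holds because $|\bar X_n|\le2\delta$, and under (B) because $L_{2n}\lesssim1$. Hence, for $n<j\le2n$,

$$|d_j|+|Y_j-\bar Y_{j-1}-\epsilon_j|\lesssim|x_j|+r,\qquad|C_j|\lesssim1,\qquad\gamma\lesssim|g_jC_j|\lesssim\gamma. \tag{1}$$

Consider, for $i\in(n,3n/2]$, the condition

$$\sum_{i\le l<i+h}x_l^2\le hn^{2\eta-1}\quad\text{for all }1\le h\le n/2. \tag{2}$$

Working from the left, the indices violating (2) can be covered by disjoint intervals on which the inequality fails. Their total length is at most $3n^{1-\eta}$. So by Lemma 5.2(c), some $i$ satisfies both (2) and $|Y_i|\ge c$.

Put $b=|C_i|$. Since $|g_iY_i|=|x_{i+1}-x_i|\lesssim r$, we have $\gamma/r\lesssim b\lesssim1$. By (1), (2), (5.1.1) and (5.2.1), for $1\le h\le n/2$,

$$\max_{i\le l<i+h}\{|C_l-C_i|+|d_l|\log n\}\lesssim rh^{1/2}.$$

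Take $k=\lfloor b^2n^{1-K'\eta}\rfloor$, with $K'$ so large that $k\le n/4$ and the maximum is at most $b/4$ for $h=2k$. If $\eta$ is small, then $k\gtrsim n^{2-2\alpha}$ and $k\ge\log^2n$. On $[i,i+2k)$ the $g_l$ have one sign, and $g\lesssim|g_l|\lesssim g$, where $g=\gamma/b$. On the same interval, $\sum d_l^2/C_l^2\lesssim1$.

By (2), some $j\in[i+k,i+2k)$ has $|x_j|\lesssim r$. Let $I=[i,j)$ and $\xi=\sum_Ig_lx_l/\sum_Ig_l$, so that $|\xi|\lesssim r$. Squaring the recursion about $\xi$ and summing gives

$$\sum_Ig_l^2Y_l^2=(x_j-\xi)^2-(x_i-\xi)^2+2\sum_Ig_l(x_l-\xi)(Y_l-m).$$

The left side is $\gtrsim g^2k$ by Lemma 5.2(c). Apply (5.2.2) with $a_l=1$ and with $a_l=x_l1\{l>n\}$. The right side is then

$$\lesssim r^2+gkr^2+grk^{1/2}\lesssim r^2+grk^{1/2}.$$

Therefore $gk^{1/2}\lesssim r$. But $gk^{1/2}\gtrsim\gamma n^{1/2}$ by the choice of $k$, so $n^{1-\alpha}\lesssim1$. For small $\eta$ this is a contradiction. □

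Call an index $n$ *significant* if $G_n\ge S_n^{1/2}\log^3(n+S_n)$. This property is predictable.

**Lemma 5.8:** Along significant indices, $C_n\sim\tilde C_n\sim G_n$. If $\Lambda_n>0$ is predictable and $S_n/G_n=O(\Lambda_n)$, then $\sum g_n\epsilon_n/\Lambda_n$, taken over significant $n$, converges.

**Proof:** The first assertion follows from Lemma 5.2(b). Over significant $n$ we then have $\sum\tilde g_n^2/\Lambda_n^2<\infty$, so the martingale series $\sum\tilde g_n\epsilon_n/\Lambda_n$ converges. The terms of the two series differ by $O(\gamma_n|d_n|G_n^{-1}\log^2n)$. These differences are summable by Cauchy–Schwarz, because $\sum\gamma_n^2\log^4n$ and $\sum d_n^2/\{S_n\log^6(2+S_n)\}$ are finite. □

**Lemma 5.9:** Under (A) or (B), $\sup_n|X_n|<\infty$.

**Proof:** Under (B), (5.1.2) gives $G_n\ge cS_nL_n^{\min(p-1,0)}$. Thus $G_n/S_n^{1/2}\ge cS_n^{\min(p,1)/2}$, and by Lemma 5.7 every large $n$ is significant. In particular, the following holds.

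(∗) There are arbitrarily large $s$ such that every $n\ge s$ with $L_n\le2L_s$ is significant.

*Proof of (∗) under (A).* Fix $0<\kappa<\min(\eta_0,1/8)$. We first show that $S_s\ge s^\kappa L_s^2$ for infinitely many $s$.

On the contrary event, Lemma 5.7 gives $L_n\to\infty$. So there are infinitely many record times, that is, times $s$ with $|X_s|=L_s$. Put $k=\lceil100s^\kappa\rceil$. By the density bound,

$$|C_j|\ge s^{-2\kappa}|d_j|\quad\text{for all }s\le j<s+k \tag{1}$$

fails with conditional probability at most $Ks^{-\kappa}$. Apply the Borel–Cantelli lemma to the first record times after $2,4,8,\dots$, which are predictable. It follows that (1) holds at arbitrarily large record times $s$.

At such a time put $L=L_s$. Within the next $k$ steps, as long as the design stays within $L/2$ of $X_s$, we have $S_j\le Ks^\kappa L^2$. Then (5.6.1) gives $|d_j|\ge L/4$, and (1) gives $|g_jY_j|\le\gamma_ss^{3\kappa}L\log^2s$. The sum of $k$ such steps is $o(L)$, so the design stays there through time $s+k$. Hence

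$$S_{s+k}\ge kL^2/32\ge(s+k)^\kappa L_{s+k}^2,$$

a contradiction.

Now take a large $s$ with $S_s\ge s^\kappa L^2$, where $L=L_s$. If $n\ge s$ and $L_n\le2L$, then by Lemmas 5.6 and 5.7,

$$G_n^2/S_n\ge c\max(s^\kappa,\,n^{\eta_0}/L^2),\qquad\log(n+S_n)\le K\log(nL).$$

If $L^2\le n^{\eta_0/2}$, then $n$ is clearly significant. Otherwise Lemma 5.5 gives $\log(nL)\le K\log L\le s^{\kappa/7}$, and again $n$ is significant. This proves (∗).

*Boundedness under (A), and under (B) with $p\le1$.* Set $p=0$ under (A). For large significant $n$ we have $0<g_n\le K\gamma_nL_n^{1-p}$, so $g_nY_n=o(L_n)$.

Take a large $s$ as in (∗). Suppose $j+1$ is the first index with $|X_{j+1}|>2L_s$, say $X_{j+1}>2L_s$. Let $i\in[s,j]$ be the last index with $X_i\le L_s$. Since $g_lM(X_l)\ge0$ for $i<l\le j$,

$$X_{j+1}\le L_s+|g_iY_i|+\Big|\sum_{i<l\le j}g_l\epsilon_l\Big|.$$

By Lemma 5.8 with $\Lambda_n=L_n$ and summation by parts, the right side is $L_s(1+o(1))$ as $s\to\infty$, uniformly in $i$ and $j$. This is a contradiction.

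*Boundedness under (B) with $p>1$.* Put $b_n=G_n/S_n$ and $q_n=(1+|X_n|)^{p-1}$. Every chord of $M$ with one end at $X_n$ has slope at least $cq_n$. So (5.1.2) gives

$$b_n\ge(1-H_n)b_{n-1}+cH_nq_n. \tag{2}$$

Suppose $q_n/b_n\to\infty$. Then for each $A>1$ and all large $n$,

$$(1-H_n)^Ab_n\ge(1-AH_n)b_n\ge(1-H_n)b_{n-1}.$$

Multiplying these inequalities gives $b_n\ge c(nS_n)^{A-1}$. For large $A$ this contradicts $b_n\le KL_n^{p-1}\le KS_n^{(p-1)/2}$. Hence, for some finite $A$, there are arbitrarily large $s$ with $q_s\le Ab_s$.

For such an $s$, we show by induction on $j$ that $|X_j|\le|X_i|+1$ whenever $s\le i\le j$. If this holds through $j$, then (2) gives

$$b_l\ge c\min_{s\le i\le l}q_i\ge cq_l,\qquad s\le l\le j,$$

with constants independent of $s$. Thus $|g_lM(X_l)|\le K\gamma_l|X_l|$, and so $X_{l+1}=\lambda_lX_l-g_l\epsilon_l$ with $0\le\lambda_l\le1$. Iterating and summing by parts,

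$$|X_{j+1}|\le|X_i|\prod_{l=i}^j\lambda_l+\max_{i\le h\le j}\Big|\sum_{l=h}^jg_l\epsilon_l\Big|. \tag{3}$$

For large $s$, the last term is at most $1$ by Lemma 5.8 with $\Lambda_n=1$. This completes the induction. □

**5.10 Proof of Theorem 3.1:** The design is bounded. By (5.6.1) or (B), $G_n/S_n$ therefore lies eventually between positive random constants. By Lemmas 5.2(b) and 5.7, so does $\hat\beta_n$. In particular, $d_n\log n=o(C_n)$ and $\sum d_n^2/C_n^2<\infty$.

On the range of the design, $M(x)/x$ also lies between positive constants. So (5.9.3) holds for all large $i$, with $0\le\lambda_l\le1-c\gamma_l$. Take $j=n$ and $i=n-\lceil n^\alpha\log^2n\rceil$, and use (5.2.2). This gives

$$|X_{n+1}|\le Ke^{-c\log^2n}+\ell n^{-\alpha/2}. \tag{1}$$

Hence $\sum\{M(X_i)-\beta X_i\}^2\le K\sum X_i^4<\infty$. Since $S_n\to\infty$, applying Cauchy–Schwarz after removing finitely many terms gives

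$$G_n-\beta S_n=\sum_{i\le n}\{M(X_i)-\beta X_i\}(X_i-\bar X_n)=o(S_n^{1/2}). \tag{2}$$

As $N_n=o(S_n)$, it follows that $\hat\beta_n\to\beta$. □

**5.11 Proof of Theorem 3.2:** We sum $Y_i=\hat\beta_i(X_i-X_{i+1})/\gamma_i$ by parts, as is usual for averaged processes. By (5.10.1),

$$\sum_{i\le n}Y_i=O(\ell n^{\alpha/2})+\sum_{i=3}^nX_i(\hat\beta_i-\hat\beta_{i-1})/\gamma_i.$$

In (5.1.3), $Y_i-F_i=\epsilon_i+O(|d_i|+\ell i^{-1/2})$. Moreover,

$$\max_{i\le n}|X_i|/\gamma_i\le\ell n^{\alpha/2},\qquad\sum_id_i^2/S_i^2<\infty,\qquad\sum_{i\le n}d_i^2/S_i\le\ell.$$

Apply (5.2.1) to the terms containing $\epsilon_i$, and Cauchy–Schwarz to the others. The result is $n\bar Y_n=O(\ell n^{\alpha/2})=o(n^{1/2})$. Also

$$n\bar Y_n=\beta n\bar X_n+n\bar\epsilon_n+O(U_n),\qquad U_n\le\ell n^{1-\alpha}=o(n^{1/2}).$$

This proves (3.2.1). It also shows that $n\bar X_n^2$ and $n\bar X_n\bar\epsilon_n$ are $O(\ell)$.

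Next sum the identity

$$(X_{i+1}^2-X_i^2)/\gamma_i=\gamma_iY_i^2/\hat\beta_i^2-2X_iY_i/\hat\beta_i.$$

The left side sums to $O(\ell)$. The series $\sum\gamma_i(\epsilon_i^2-E_{i-1}\epsilon_i^2)$ converges, so the first term on the right sums to $(1+o(1))\sigma^2\Gamma_n/\beta^2$.

For the second term, $\sum X_iM(X_i)/\hat\beta_i\sim U_n$, and $\sum X_i\epsilon_i/\hat\beta_{i-1}=o(U_n)$ by the martingale strong law. By (5.1.3) and Lemma 5.7, $\epsilon_i(\hat\beta_i-\hat\beta_{i-1})=o(|d_i|)$. So replacing $\hat\beta_{i-1}$ with $\hat\beta_i$ costs $o(U_n)$.

Thus $2U_n\sim\sigma^2\Gamma_n/\beta^2$. Since $S_n=U_n-n\bar X_n^2$, this proves (3.2.2). Finally, (3.2.3) follows from (5.10.2) and $N_n=Z_n-n\bar X_n\bar\epsilon_n$. □

**5.12 Proof of Corollary 3.3:** Apply the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) to

$$n^{-1/2}\sum_{i\le n}\epsilon_i\qquad\text{and}\qquad\Gamma_n^{-1/2}\sum_{i\le n}X_i1\{|X_i|\le1\}\epsilon_i.$$

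The indicator alters only finitely many terms. The conditional variances converge to $\sigma^2$ and $\sigma^4/(2\beta^2)$. Bounded conditional fourth moments give the conditional Lindeberg condition. Theorem 3.2 now gives all the assertions. □

## 6. DISCUSSION AND SUMMARY.

With slowly decreasing steps, the least-squares slope can be used as it comes. The resulting procedure needs no bound on the slope, no knowledge of its sign, and no interval containing the root. Its estimators have the same efficiency as if these were known.

Both limits on $\alpha$ enter the proof of convergence. Because $\alpha>1/2$, fluctuations about the root cannot sustain the growth of the design (Lemma 5.5). Because $\alpha<1$, the sum of the $\gamma_n$ outweighs the sum of the leverages, so the process cannot settle away from the root (Lemma 5.6). The case $\alpha=1$, which includes Anbar's procedure without truncation, is not settled here.

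The theorems also do not cover nonmonotone $M$, or functions such as $e^x-1$ whose two tails grow at different rates. Binary responses would need a separate rule, since $\hat\beta_n$ can then be exactly zero. Finally, no bound is given on the length of the initial search. When reliable bounds on the slope are available, Ruppert's experience suggests that truncation remains useful in small samples.
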